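# Learning Oscillations in tanh Networks of Any Dimension Without an Excitation Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

Weiß gave an adaptive rule by which a recurrent network learns a periodic signal generated by a network of the same structure. The weights converge exponentially if the activations of the reference network are linearly independent along its orbit. This condition was established for three neurons and left open in higher dimensions.

We decide it for the activation function tanh in every dimension and for all weights. The condition holds unless the reference network merely repeats, up to sign, the states of a shorter ring oscillator. This is impossible with at most four neurons. With five or more it happens, even on asymptotically stable orbits, but only for weights in an explicit finite union of affine subspaces. In the exceptional case the weights still converge exponentially, and we determine all possible limits.

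The main tool applies to Hopfield networks with an arbitrary weight matrix: along any solution, all linear relations between the activations come from neurons that are constant or equal up to sign. Its proof combines a transcendence theorem of Ax with analytic continuation in complex time.

## 1 Introduction

Doya and Yoshizawa [6] modelled the memorization of a motion by a network that is first driven by a periodic signal while its weights adapt, and then runs in closed loop. Weiß [21] replaced their back-propagation algorithm by a rule from adaptive control, for networks with $n+1$ neurons and $n$ adjustable weights. His main result, [21, Theorem 3.3], gives exponential convergence of the weights provided that the reference activations $\sigma(x_1^\star),\dots,\sigma(x_n^\star)$ are linearly independent. For periodic signals this is the same as persistency of excitation.

The hypothesis concerns hidden states of an unknown system, and there is no input with which to enforce it. It is proved in [21] for $n=2$, and the hope is expressed there that it always holds. Networks of this type were studied further by Ruiz, Owens and Townley [15] and by Townley et al. [19]. The latter obtain global exponential convergence for three nodes and partial convergence for more. We know of no later result that decides the condition. Padoan, Scarciotti and Astolfi [14] characterize excitation in autonomous systems by a rank condition, which still has to be verified for the system at hand. Independence and identifiability theorems for tanh networks [1, 3, 7, 18, 20] use inputs that can be varied freely, so they do not apply to a single autonomous orbit.

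In this paper we remove the hypothesis for $\sigma(\xi)=\tanh(\gamma\xi)$, the activation used in the simulations of [21]. The learning rule is unchanged, and no genericity or smallness of the weights is assumed. Section 2 describes the model and the ring solutions that turn out to be the only obstruction. Section 3 contains the convergence theorem, with extensions to nonperiodic signals and full weight matrices. Section 4 shows that the obstruction occurs for every $n\ge4$. The independence theorem on which the classification rests is proved in Section 5.

## 2 Problem Formulation

We keep the setting of [21]. The reference network has state $x^\star\in\mathbb R^{n+1}$, output $y^\star=x^\star_{n+1}$ and unknown weights $w^\star\in\mathbb R^n$. Write $\underline x=(x_1,\dots,x_n)^t$ and $g(\xi)=\tau\xi+\alpha\sigma(\xi)$, and let $\sigma$ act on vectors componentwise. The reference equations are

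$$
\dot x_i^\star=-g(x_i^\star)+\sigma(x_{i+1}^\star)\quad(1\le i\le n),\qquad
\dot y^\star=-g(y^\star)+w^{\star t}\sigma(\underline x^\star).\tag{1}
$$

The learning network has output $y=x_{n+1}$ and receives only $y^\star$:

$$
\begin{aligned}
\dot x_i&=-g(x_i)+\sigma(x_{i+1})\quad(1\le i<n),&\dot x_n&=-g(x_n)+\sigma(y^\star),\\
\dot y&=-g(y)+w^t\sigma(\underline x),&\dot w&=-(y-y^\star)\,Q\,\sigma(\underline x).
\end{aligned}\tag{2}
$$

Here $Q$ is any symmetric positive definite matrix. The right hand sides grow at most linearly, so solutions exist for all times.

**Assumption 2.1** *The function $\sigma\in C^1(\mathbb R)$ is odd and bounded, with bounded and positive derivative. Moreover $\tau>0$ and $\tau>-\alpha\|\sigma'\|_\infty$.*

These are the assumptions of [21], where $\tau>0$ is used tacitly. They are in force in Sections 2–4. They give constants with $0<\kappa\le g'\le K$, and they make all solutions of (1) bounded in forward time.

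Put $e=x-x^\star$, $p=w-w^\star$ and

$$
\varphi=\sigma(\underline x^\star),\qquad \mathcal N=\{a\in\mathbb R^n: a^t\varphi\equiv0\}.
$$

The linear independence (LI) condition is $\mathcal N=\{0\}$. A function $\psi$ with values in a Euclidean space $E$ is *persistently exciting (PE) in $E$* if there are $T_0,\mu>0$ with

$$
\int_t^{t+T_0}\langle a,\psi\rangle^2\,ds\ge\mu|a|^2\qquad\text{for all }t\ge0,\ a\in E.
$$

If $x^\star$ is periodic, then $\varphi$ is PE in $\mathcal N^\perp$.

We identify $a\in\mathbb R^n$ with the polynomial $a(z)=\sum_i a_iz^{i-1}$ and set

$$
\chi_w(z)=z^{n+1}-w(z).
$$

After the shift $z=\lambda+\alpha$, this is the characteristic polynomial of the closed loop weight matrix.

**Definition 2.2 (ring solution)** *A nonconstant solution of (1) is a* ring solution *if, for some $1\le d\le n-1$ and $\varsigma\in\{1,-1\}$,*

$$
x^\star_{i+d}\equiv\varsigma\,x^\star_i\qquad(1\le i\le n+1-d).\tag{3}
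$$

*The least such $d$ is its* length*, and the corresponding $\varsigma$ is its* sign.

The first $d$ neurons of a ring solution satisfy the closed system

$$
\dot x_i=-g(x_i)+\sigma(x_{i+1})\quad(i<d),\qquad \dot x_d=-g(x_d)+\varsigma\sigma(x_1).\tag{4}
$$

The first part of the next lemma is a variant of [21, Lemma 2.3].

**Lemma 2.3** *Let $x^\star$ be a nonconstant solution of (1) that is bounded on $\mathbb R$. Then none of its components is constant. If $x^\star_{j+d}\equiv\varsigma x_j^\star$ for one index $j$, where $d\ge1$ and $\varsigma=\pm1$, then (3) holds.*

**Proof:** Since $g'\ge\kappa$, an equation $\dot\xi=-g(\xi)+b(t)$ has at most one solution bounded on $\mathbb R$. For constant $b$ that solution is the equilibrium. Hence if $x_j^\star$ is constant, so is $x_{j-1}^\star$. So is $x_{j+1}^\star$, because $\sigma(x_{j+1}^\star)=\dot x_j^\star+g(x_j^\star)$ and $\sigma$ is injective. By induction $x^\star$ would be constant.

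As $g$ and $\sigma$ are odd, the same two arguments carry the identity $x^\star_{j+d}\equiv\varsigma x^\star_j$ from $j$ to $j-1$ and to $j+1$, as long as the indices are in range. ∎

## 3 Learning Rule

We first show that the weights converge exponentially whether or not LI holds. This part uses standard adaptive control arguments. Lemma 3.1 is essentially due to Morgan and Narendra [13]; see [4, 12] for convergence along the excited subspace.

**Lemma 3.1** *Let $\psi$ be bounded, Lipschitz continuous and PE in $E$. Then the system*

$$
\dot\varepsilon=-k(t)\varepsilon+\langle\psi,q\rangle,\qquad\dot q=-\varepsilon\psi\tag{5}
$$

*on $\mathbb R\times E$ is exponentially stable, uniformly in the initial time and in all continuous $k$ with $\kappa\le k\le K$.*

**Proof:** For $V=\varepsilon^2+|q|^2$ we have $\dot V=-2k\varepsilon^2$. It suffices to find a uniform $\rho<1$ with $V(t+T_0)\le\rho V(t)$.

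If there is none, we obtain a sequence of solutions, shifted to $[0,T_0]$, with $V(0)=1$ and $\int\varepsilon^2\to0$. They are uniformly Lipschitz, so $\varepsilon\to0$ uniformly. Along a subsequence, $q$ tends to a constant unit vector $a$ and the shifts of $\psi$ tend uniformly to some $\psi_\infty$. Integrating the first equation gives $\langle\psi_\infty,a\rangle\equiv0$, which contradicts PE. ∎

**Proposition 3.2** *Let $x^\star$ solve (1), and let $\varphi$ be PE in $\mathcal N^\perp$. For all $x(0)$ and $w(0)$ there is $w_\infty\in w^\star+\mathcal N$ such that $e\to0$ and $w\to w_\infty$ exponentially, at a rate independent of $x(0)$ and $w(0)$. Every point of $w^\star+\mathcal N$ occurs as a limit.*

**Proof:** The errors satisfy

$$
\dot e_n=-k_ne_n,\qquad \dot e_i=-k_ie_i+\sigma(x_{i+1})-\sigma(x^\star_{i+1})\quad(i<n),
$$

with continuous $k_i(t)\in[\kappa,K]$. By downward induction, $\underline e$ and $\delta=\sigma(\underline x)-\varphi$ are $O(\exp(-\kappa t/2))$.

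Put $\varepsilon=y-y^\star$, $q=Q^{-1/2}p$ and $\psi=Q^{1/2}\varphi$. Then

$$
\dot\varepsilon=-k\varepsilon+\psi^tq+w^t\delta,\qquad \dot q=-\varepsilon\psi-\varepsilon Q^{1/2}\delta ,
$$

again with $k\in[\kappa,K]$. Therefore

$$
\tfrac{d}{dt}(\varepsilon^2+|q|^2)=-2k\varepsilon^2+2\varepsilon\,w^{\star t}\delta\le(w^{\star t}\delta)^2/\kappa,
$$

so $\varepsilon$ and $w$ are bounded.

Split $q=q_1+q_2$ with $q_1\in E=Q^{1/2}\mathcal N^\perp$ and $q_2\in E^\perp=Q^{-1/2}\mathcal N$. Since $\psi$ takes values in $E$, the derivative $\dot q_2$ decays exponentially. The pair $(\varepsilon,q_1)$ solves (5) with an exponentially decaying inhomogeneity, and so tends to zero exponentially by Lemma 3.1. This proves the first claim.

If $x(0)=x^\star(0)$ and $w(0)\in w^\star+\mathcal N$, then $x=x^\star$ with constant $w$ solves (2). This proves the second. ∎

In particular, $x^\star$ always solves the closed loop equations with the learned weights $w_\infty$. It remains to determine $\mathcal N$. For this we use Theorem 5.1, whose proof is independent of the present section. Multiplying the state by $\gamma$ brings a network with activation $\tanh(\gamma\,\cdot)$ into the form treated there.

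**Lemma 3.3** *Let $\sigma(\xi)=\tanh(\gamma\xi)$ with $\gamma>0$, and let $x^\star$ be a nonconstant solution of (1) that is bounded on $\mathbb R$. If $x^\star$ is not a ring solution, then $\mathcal N=\{0\}$. If it is a ring solution of length $d$ and sign $\varsigma$, then*

$$
\mathcal N=\{a: z^d-\varsigma\text{ divides }a(z)\},
$$

*and $z^d-\varsigma$ divides $\chi_{w^\star}$.*

**Proof:** In the first case Lemma 2.3 shows that $x_1^\star,\dots,x_n^\star$ are nonconstant and pairwise different up to sign. Theorem 5.1 gives $\mathcal N=\{0\}$.

In the second case the same argument applies to $x_1^\star,\dots,x_d^\star$, by minimality of $d$. Consider the linear map $z^{i-1}\mapsto\sigma(x_i^\star)$ on polynomials of degree at most $n$. By (3) and the independence just obtained, its kernel consists of the multiples of $z^d-\varsigma$. This gives $\mathcal N$. Furthermore,

$$
w^{\star t}\varphi=\dot x^\star_{n+1}+g(x^\star_{n+1})=\varsigma\big(\dot x^\star_{n+1-d}+g(x^\star_{n+1-d})\big)=\varsigma\sigma(x^\star_{n+2-d}).
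$$

So $z^d-\varsigma$ divides $\varsigma z^{n+1-d}-w^\star(z)$, and hence $\chi_{w^\star}$. ∎

We can now state the main result.

**Theorem 3.4** *Let $\sigma(\xi)=\tanh(\gamma\xi)$ with $\gamma>0$. Let $n$ and $w^\star$ be arbitrary, and let $x^\star$ be any nonconstant periodic solution of (1). For all initial values of (2), the state error tends to zero exponentially and $w$ tends exponentially to a limit $w_\infty$. Exactly one of the following holds.*

1. *The solution $x^\star$ is not a ring solution. Then $\sigma(x_1^\star),\dots,\sigma(x_n^\star)$ are linearly independent, and $w_\infty=w^\star$ for all initial values.*
2. *The solution $x^\star$ is a ring solution of length $d$ and sign $\varsigma$. Then $3\le d\le n-1$, and the set of possible limits is the affine space*
$$
\mathcal W_{d,\varsigma}=\{w\in\mathbb R^n: z^d-\varsigma\text{ divides }\chi_w\}.
$$
*This space has dimension $n-d$ and contains $w^\star$. If the orbit is asymptotically stable, then $\varsigma=-1$.*

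**Proof:** Proposition 3.2 and Lemma 3.3 give everything except the restrictions on $d$ and $\varsigma$.

For $d=1$ system (4) is scalar, and for $d=2$ it is planar with negative divergence. In neither case does it have a nonconstant periodic solution, so $d\ge3$.

Since $z^d-\varsigma$ divides $\chi_{w^\star}$, the subspace defined by (3) is invariant under (1), and the flow on it is (4). An asymptotically stable orbit of (1) in this subspace is therefore attracting for (4). For $\varsigma=1$ system (4) is cooperative, and a cooperative system has no attracting nonconstant periodic orbit [8], [16, Chapter 1]. ∎

**Corollary 3.5** *In Theorem 3.4, $w\to w^\star$ exponentially from all initial values if $n\le3$, or if $\chi_{w^\star}$ has no factor $z^d\pm1$ with $3\le d\le n-1$. For an asymptotically stable orbit only the factors $z^d+1$ need to be excluded.*

The excluded weights lie in finitely many affine subspaces of codimension at least three, which do not depend on $\tau$, $\alpha$, $\gamma$ or the orbit. In case 2 all weights in $\mathcal W_{d,\varsigma}$ generate the same signal, so no other learning rule could tell them apart.

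### 3.1 Nonperiodic Reference Signals

Periodicity can be dropped as well. The next theorem applies, for example, to quasiperiodic and chaotic signals.

**Theorem 3.6** *Let $\sigma(\xi)=\tanh(\gamma\xi)$ and $n\ge2$, and let $x^\star$ be any solution of (1). Then $\varphi$ is PE in $\mathbb R^n$ if and only if the $\omega$-limit set of $x^\star$ contains neither an equilibrium nor a ring solution. In that case $e\to0$ and $w\to w^\star$ exponentially for all initial values.*

**Proof:** If PE fails, there are $t_j\to\infty$ and unit vectors $a_j$ with $\int_{t_j}^{t_j+1}(a_j^t\varphi)^2\to0$. Along a subsequence, $a_j\to a$ and $x^\star(t_j+\cdot)$ converges to a solution $\tilde x$ in the $\omega$-limit set. This solution is bounded on $\mathbb R$. It satisfies $a^t\sigma(\underline{\tilde x})=0$ on $[0,1]$, and hence on $\mathbb R$ by analyticity. By Lemma 3.3 it is an equilibrium or a ring solution.

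Conversely, along an equilibrium or a ring solution some nontrivial relation $a^t\sigma(\underline{\tilde x})\equiv0$ holds. If such a solution lies in the $\omega$-limit set, then $x^\star$ follows it arbitrarily closely on arbitrarily long intervals, so PE fails. The last claim is Proposition 3.2. ∎

### 3.2 Identification of the Full Weight Matrix

The result of [21, Section 3.1] on full weight matrices needs an external input and the bound $\|\sigma'\|_\infty\|W^\star\|_2<\tau$, which rules out autonomous oscillations. When the state is accessible, Theorem 5.1 shows that the usual series-parallel identifier needs neither.

**Theorem 3.7** *Let $\sigma(\xi)=\tanh(\gamma\xi)$ and $W^\star\in\mathbb R^{m\times m}$, and let $x^\star$ be a periodic solution of $\dot x^\star=-\tau x^\star+W^\star\sigma(x^\star)$. Consider*

$$
\dot x=-\tau x+W\sigma(x^\star),\qquad \dot W=-(x-x^\star)\sigma(x^\star)^tQ .
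$$

*Then $W\to W^\star$ for all initial values if and only if no component of $x^\star$ vanishes identically, at most one is constant, and no two agree up to sign. The convergence is then exponential.*

**Proof:** By Theorem 5.1 the three conditions are equivalent to linear independence of the components of $\sigma(x^\star)$. If they hold, each row of $W-W^\star$, multiplied by $Q^{-1/2}$, solves (5) together with the corresponding state error, where $k=\tau$ and $\psi=Q^{1/2}\sigma(x^\star)$. Lemma 3.1 applies. If they fail, adding a vector of relations to a row of $W^\star$ gives a different constant solution $W$, with $x=x^\star$. ∎

## 4 Examples

**Example 4.1** For $n=4$ only $d=3$ is possible. The exceptional weights form the two lines

$$
\mathcal W_{3,\varsigma}=\{(-\varsigma a,\,0,\,\varsigma,\,a)^t: a\in\mathbb R\},\qquad\varsigma=\pm1.
$$

The five-dimensional simulations in [21] use the weights $(0,0,-7.2,6.6)^t$ and $(-4.68,19.93,-27.56,13.09)^t$. Neither lies on these lines, so case 1 of Theorem 3.4 holds for every nonconstant periodic solution of the corresponding tanh networks.

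We now show that every length allowed by Theorem 3.4 occurs on a stable orbit. Thus the LI condition does not always hold, contrary to the hope expressed in [21].

**Proposition 4.2** *Let $\sigma=\tanh$, $\alpha=0$, $3\le d\le n-1$ and $w^\star=-\mathbf e_{n+2-d}$. For $\tau<\cos(\pi/d)$ sufficiently close to $\cos(\pi/d)$, system (1) has an asymptotically stable periodic orbit that is a ring solution of length $d$ and sign $-1$.*

**Proof:** The last $d$ neurons form the closed system $\dot\zeta=-\tau\zeta+P\tanh\zeta$, where $P\zeta=(\zeta_2,\dots,\zeta_d,-\zeta_1)^t$. The eigenvalues of $P$ are the $d$-th roots of $-1$. Put $\omega=\exp(i\pi/d)$, with eigenvector $v=(1,\omega,\dots,\omega^{d-1})^t$. As $\tau$ decreases through $\cos(\pi/d)$, the pair $\omega-\tau,\ \bar\omega-\tau$ crosses the imaginary axis while the other eigenvalues remain stable.

There are no quadratic terms. Substituting $\zeta=zv+\bar z\bar v$ into the cubic term $-\frac13P(\zeta_j^3)_j$ gives the resonant term $-\omega z|z|^2v$. Since $\operatorname{Re}\omega>0$, the Hopf bifurcation is supercritical [10, Chapters 3 and 5]. It yields a hyperbolic stable periodic orbit. Consecutive components differ in phase by approximately $\pi/d$, so no two of the $d$ components agree up to sign.

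Define the remaining components by $x_i^\star=-x_{i+d}^\star$ for $i=n+1-d,\dots,1$. By oddness this gives a solution of (1). The variational equation is block triangular. The additional Floquet multipliers all equal $\exp(-\tau T)$, where $T$ is the period, so the orbit is stable in $\mathbb R^{n+1}$. ∎

The smallest instance is $n=4$, $w^\star=(0,0,-1,0)^t$ and $\tau$ slightly below $1/2$. There $\tanh x_1^\star+\tanh x_4^\star\equiv0$.

**Remark 4.3** Assumption 2.1 alone does not imply the classification. Let $\sigma$ be the identity near $0$, let $n=3$, and put $\mu=\tau+\alpha$. Choose $w^\star$ with $\chi_{w^\star}(z)=((z-\mu)^2+1)(z+\mu)^2$. Then $x_j^\star=r\operatorname{Re}\big((\mu+i)^{j-1}\exp(it)\big)$ solves (1) for small $r>0$. It is not a ring solution, yet its activations span a space of dimension two.

## 5 Linear independence condition

In this section the weight matrix is arbitrary and no stability or periodicity is assumed. Let $W\in\mathbb R^{m\times m}$ and $\beta\in\mathbb R^m$, and let $\Lambda$ be a real invertible diagonal matrix. Consider

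$$
\dot x=-\Lambda x+W\tanh x+\beta.\tag{6}
$$

All solutions are real analytic on $\mathbb R$.

**Theorem 5.1** *Let $x$ be a real solution of (6). Let $I$ be a set of indices such that the $x_i$, $i\in I$, are nonconstant and $x_i\not\equiv\pm x_j$ for distinct $i,j\in I$. Then the functions $1$ and $\tanh x_i$, $i\in I$, are linearly independent on every interval.*

The plan is as follows. By a theorem of Ax, a relation along one solution persists along a family of complex solutions, with varying bias, whose velocity tends to infinity. These solutions are nearly straight lines, so they can be continued around the poles of tanh. The resulting displacements show that the set on which the relation holds is tangent to certain columns of $W$. Tangency then spreads along the edges of the network until it contradicts the relation.

The use of the poles of tanh goes back to Sussmann [18] and Fefferman [7]. The spreading of directions along edges is related to the controllability theory of Sontag and Sussmann [17]. Monodromy in complex time as an obstruction to analytic invariants is familiar from the work of Ziglin [22].

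We begin with three reductions. First, enlarge $I$ to a maximal set with the stated property. Every other component is constant or equal to some $\pm x_i$ with $i\in I$. Substituting for these components gives a system of the form (6), so we may assume $I=\{1,\dots,m\}$. Suppose, for a contradiction, that

$$
\Phi(\xi)=a_0+\sum_{i=1}^m a_i\tanh\xi_i,\qquad a=(a_1,\dots,a_m)^t\ne0,
$$

vanishes along $x$ on an interval, and hence on $\mathbb R$.

Second, draw an edge $j\to i$ when $W_{ij}\neq0$. The neurons from which $\operatorname{supp}a$ can be reached form a closed subsystem. We discard the others, so that

$$
\text{from every neuron a path of length }\ge0\text{ leads to }\operatorname{supp}a.\tag{7}
$$

Third, define the open set

$$
\Omega=\{\xi\in\mathbb C^m:\ |\operatorname{Re}\xi_1|,\dots,|\operatorname{Re}\xi_m|\text{ are nonzero and pairwise distinct}\}.
$$

The functions $x_i$ and $x_i\pm x_j$, $i\ne j$, have isolated zeros. We may therefore fix $t_0$ with $\xi^0=x(t_0)\in\Omega$.

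### 5.1 Poles

For real parameters, statements like the next one are known; see [18] and [3, Proposition 2.3]. We need complex slopes. The proof adapts the Mirsky–Newman argument for arithmetic progressions.

**Lemma 5.2** *Let $\xi\in\Omega$ and $c\in\mathbb C^m$, and let $p_j$, $j\in\operatorname{supp}c$, be complex polynomials. If $\sum_{j\in\operatorname{supp}c}p_j(\theta)\tanh(\xi_j+c_j\theta)$ is an entire function of $\theta$, then all $p_j$ are zero.*

**Proof:** The poles of $\tanh(\xi_j+c_j\theta)$ are simple, with residue $1/c_j$. They form an arithmetic progression with step length $b_j=\pi/|c_j|$, on a line at distance $|\operatorname{Re}\xi_j|/|c_j|$ from the origin. Since $\xi\in\Omega$, progressions on the same line have different step lengths.

Suppose some $p_j\ne0$. Parametrize its line by arc length $s\in\mathbb R$, and keep only the indices with nonzero polynomial whose progressions $\Pi_j$ lie on this line. The other lines meet it in finitely many points. Vanishing of the residues gives

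$$
\sum_j\tilde p_j(s)\mathbf 1_{\Pi_j}(s)=0\quad\text{for all but finitely many }s,
$$

where $\tilde p_j$ is $p_j/c_j$ written in the parameter $s$.

Let $k$ be the largest degree. Among the indices of degree $k$, let $j_0$ have the largest step $b$. Multiply the identity by $\exp(2\pi is/b)$ and sum over the points of the progressions in $[0,R]$. The index $j_0$ contributes $CR^{k+1}(1+o(1))$ with $C\neq0$. An index of lower degree contributes $O(R^k)$. Any other index of degree $k$ has $\exp(2\pi ib_j/b)\ne1$, and contributes $O(R^k)$ by summation by parts. This is a contradiction. ∎

### 5.2 Solutions with large velocity

We use the following case of Ax's theorem [2].

*Let $y_1,\dots,y_r$, $r\ge1$, be holomorphic on a domain in $\mathbb C$, and suppose that no nontrivial rational linear combination of them is constant. Then $\mathbb C(y_1,\dots,y_r,\exp y_1,\dots,\exp y_r)$ has transcendence degree at least $r+1$ over $\mathbb C$.*

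Put

$$
f(\xi)=-\Lambda(\xi-\xi^0)+W(\tanh\xi-\tanh\xi^0).
$$

The letter $\Delta$ denotes a disc about $0\in\mathbb C$, which we shrink when necessary.

**Lemma 5.3** *There are an integer $h\ge1$ and a holomorphic map $u:\Delta\to\mathbb C^m$ with $u(0)\ne0$ such that, for every $\lambda\in\Delta$, the function $\Phi$ vanishes along the integral curve through $\xi^0$ of*

$$
F(\xi,\lambda)=u(\lambda)+\lambda^hf(\xi).\tag{8}
$$

**Proof:** The functions $s=\tanh x$ and $v=\dot x$ solve the polynomial system

$$
\dot s_i=(1-s_i^2)v_i,\qquad\dot v=-\Lambda v+W\operatorname{diag}(1-s_i^2)\,v.\tag{9}
$$

Let $\mathcal V\subset\mathbb C^{2m}$ and $\mathcal S\subset\mathbb C^m$ be the Zariski closures of the curves $(s(t),v(t))$ and $s(t)$. Both are irreducible because the curves are analytic, and the projection $\mathcal V\to\mathcal S$ is dominant.

Let $r\ge1$ be the dimension of the $\mathbb Q$-span of the $x_i$ modulo constants. Each $\exp(2x_i)$ is algebraic over the field generated by $r$ of them, so $\dim\mathcal S\le r$. Since $x=\Lambda^{-1}(Ws+\beta-v)$, the field $\mathbb C(s,v)$ contains all $x_i$ and all $\exp(2x_i)$. Ax's theorem gives $\dim\mathcal V\ge r+1$.

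By the theorem on fibre dimensions, every nonempty fibre of $\mathcal V\to\mathcal S$ has positive dimension. In particular the fibre over $s^0=\tanh\xi^0$ contains an affine algebraic curve. A branch of that curve at infinity has a parametrization $v=\lambda^{-h}u(\lambda)$ with $h\ge1$ and $u(0)\neq0$.

All iterated derivatives of $a_0+a^ts$ along (9) are polynomials that vanish on the given trajectory, and hence on $\mathcal V$. So $a_0+a^ts$ vanishes along the complex solution of (9) through any point $(s^0,v)\in\mathcal V$. That solution is $(\tanh\xi,\dot\xi)$, where $\dot\xi=v+f(\xi)$ and $\xi(0)=\xi^0$. Taking $v=\lambda^{-h}u(\lambda)$ and rescaling time proves the claim for $\lambda\ne0$. The case $\lambda=0$ follows by continuity. ∎

We regard $F$ as a vector field on $\mathcal D\times\Delta$ that leaves $\lambda$ fixed, where $\mathcal D=\{\xi:\cosh\xi_i\ne0\text{ for all }i\}$. A set is *invariant* if it contains every analytic continuation of an integral curve that starts in it. The facts about analytic sets used below can be found in [5, Chapter 1].

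**Lemma 5.4** *After replacing $\lambda$ by a power of itself, which preserves the form (8), there are*

- *an invariant analytic set $L\subset\mathcal D\times\Delta$ on which $\Phi=0$,*
- *a splitting $\xi=(\xi',\xi'')$ of the coordinates, and*
- *a polydisc $B=B'\times B''\subset\Omega$,*

*such that $L\cap(B\times\Delta)$ is a nonempty finite union of graphs $\xi''=\phi_j(\xi',\lambda)$. The maps $\phi_j:B'\times\Delta\to B''$ are holomorphic, and their graphs are disjoint over $\lambda\ne0$.*

**Proof:** Let $Z$ be the common zero set of $\Phi,F\Phi,F^2\Phi,\dots$ in $\mathcal D\times\Delta$. It is analytic and invariant, and it contains $\{\xi^0\}\times\Delta$ by Lemma 5.3. Let $L$ be an irreducible component of $Z$ containing this disc.

The component $L$ is itself invariant. Indeed, near a regular point of $Z$ that lies in $L$, the two sets agree. By the identity theorem, the integral curve through such a point stays in $L$ under continuation. These points are dense in $L$, and $L$ is closed.

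As $\lambda$ is not constant on $L$, the set $L_0=L\cap\{\lambda=0\}$ is nowhere dense in $L$ and has pure dimension $\ell=\dim L-1$. We have $1\le\ell<m$, because $L_0$ contains a segment in the direction $u(0)$ and $\Phi\not\equiv0$. Choose a regular point of $L_0$ lying in $\Omega$. Let $\xi'$ consist of $\ell$ coordinates that form a chart of $L_0$ there.

This point is isolated in its fibre under the projection $(\xi',\lambda):L\to\mathbb C^{\ell+1}$. On a suitable polydisc the projection is therefore a proper finite branched covering. Locally its branch locus lies in the zero set of a function $\lambda^k\delta(\xi',\lambda)$ with $\delta(\cdot,0)\not\equiv0$. Pass to a smaller $B'$, moving its centre if necessary, and to a smaller $\Delta$, so that $\delta$ has no zeros.

The covering is now unbranched over $B'\times(\Delta\setminus\{0\})$, whose fundamental group is $\mathbb Z$. Pulling back by a suitable power of $\lambda$ splits it into disjoint graphs. These are bounded, so they extend holomorphically to $\lambda=0$, with values in $B''$ by properness. They exhaust $L$ in the polydisc because $L_0$ is nowhere dense in $L$. ∎

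From now on fix one of these maps $\phi$, and put

$$
G(\xi,\lambda)=\xi''-\phi(\xi',\lambda),\qquad\epsilon=\lambda^h,\qquad u^0=u(0),\qquad J=\operatorname{supp}u^0\neq\emptyset.
$$

On the graph of $\phi$ we have $\Phi=0$ and $FG=0$. The second identity holds for $\lambda\ne0$ by invariance, and for $\lambda=0$ by continuity.

### 5.3 Order of tangency

For a holomorphic function $\Psi$ on $B\times\Delta$, write $\Psi|=\Psi(\xi',\phi(\xi',\lambda),\lambda)$. Let $\mathcal I_r$ be the ideal of those $\Psi$ for which $\lambda^r$ divides $\Psi|$; for $r\le0$ this is no condition. Let $\mathfrak g_r$ be the set of holomorphic vector fields $X=\sum_iX_i(\xi,\lambda)\partial_{\xi_i}$ such that all components of $XG$ lie in $\mathcal I_r$. We identify a vector $c\in\mathbb C^m$ with the constant field $\partial_c$.

With $X'$ the $\xi'$-part of $X$, the chain rule gives

$$
(X\Psi)|=X'|\cdot\partial_{\xi'}(\Psi|)+(\partial_{\xi''}\Psi)|\cdot(XG)|.
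$$

Hence $X\in\mathfrak g_r$ if and only if $X\mathcal I_r\subset\mathcal I_r$. We obtain the following rules.

- The set $\mathfrak g_r$ is a Lie algebra and a module over the holomorphic functions, and it contains $F$.
- We have $\epsilon X\in\mathfrak g_r$ if and only if $X\in\mathfrak g_{r-h}$.
- If $\Psi X\in\mathfrak g_r$ and $\lambda$ does not divide $\Psi|$, then $X\in\mathfrak g_r$.

**Lemma 5.5** *If a constant vector $c$ lies in $\mathfrak g_r$, then $\Lambda c$ and all columns $W\mathbf e_l$ with $l\in\operatorname{supp}c$ lie in $\mathfrak g_{r-h}$.*

**Proof:** Taking the bracket of $F$ with $c$ a total of $\nu\ge1$ times gives $\epsilon\,\partial_c^\nu f\in\mathfrak g_r$. Thus $\partial_c^\nu f\in\mathfrak g_{r-h}$. For $\nu\ge2$,

$$
\partial_c^\nu f=\sum_{l\in\operatorname{supp}c}c_l^\nu\tanh^{(\nu)}(\xi_l)\,W\mathbf e_l .
$$

Let $(\zeta^0,0)$ be a point of the graph. The matrix $\big(c_l^\nu\tanh^{(\nu)}(\zeta^0_l)\big)$, with rows $\nu\ge2$ and columns $l\in\operatorname{supp}c$, has full column rank. Otherwise a nontrivial combination of the functions $\tanh(\zeta_l^0+c_l\theta)$ would be affine in $\theta$, contrary to Lemma 5.2.

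Choose a maximal minor $\Psi(\xi)$ with $\Psi(\zeta^0)\ne0$. Cramer's rule gives $\Psi\,W\mathbf e_l\in\mathfrak g_{r-h}$, and therefore $W\mathbf e_l\in\mathfrak g_{r-h}$. The case $\nu=1$ now yields $\Lambda c\in\mathfrak g_{r-h}$. ∎

Define an increasing sequence of subspaces of $\mathbb C^m$ by

$$
\begin{aligned}
U_0&=\operatorname{span}\{W\mathbf e_j:j\in J\},\\
U_{k+1}&=U_k+\Lambda U_k+\operatorname{span}\{W\mathbf e_l: l\in\operatorname{supp}c\text{ for some }c\in U_k\}.
\end{aligned}
$$

Let $U$ be the subspace at which it becomes stationary. By construction,

$$
(-\Lambda+WD)\,U_k\subset U_{k+1}\quad\text{for every diagonal matrix }D.\tag{10}
$$

By Lemma 5.5,

$$
U_0\subset\mathfrak g_r\quad\text{implies}\quad\epsilon^kU_k\subset\mathfrak g_r\text{ for all }k.\tag{11}
$$

### 5.4 Monodromy

The next lemma is the central step. Each edge of the network costs one factor $\epsilon$ in the order of tangency, by (11). But a displacement also gains one factor $\epsilon$ along each edge, and the two effects balance.

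**Lemma 5.6** *We have $U\subset\mathfrak g_r$ for every $r$.*

**Proof:** By (11) it suffices to treat $U_0$. Trivially $U_0\subset\mathfrak g_0$. We assume $U_0\subset\mathfrak g_r$ for some $r\ge0$ and prove $U_0\subset\mathfrak g_{r+1}$.

*Step 1: rescaling.* Choose subspaces $E_k$ with $U_k=E_0\oplus\dots\oplus E_k$. Let $R=R(\lambda):U\to U$ act on $E_k$ as multiplication by $\epsilon^k$. By (11), $Rz\in\mathfrak g_r$ for every $z\in U$.

Fix $\xi'\in B'$, and put $\zeta(\lambda)=(\xi',\phi(\xi',\lambda))$ and $\zeta^0=\zeta(0)\in\Omega$. The function

$$
H(z,\lambda)=G\big(\zeta(\lambda)+R(\lambda)z,\lambda\big)
$$

is holomorphic near $(0,0)\in U\times\Delta$ and vanishes for $z=0$. Its derivatives with respect to $z$ at $z=0$ arise by applying fields of $\mathfrak g_r$ repeatedly to $G$ and evaluating on the graph. They are all divisible by $\lambda^r$. Thus $H=\lambda^r\tilde H$, where $\tilde H$ is holomorphic and $\tilde H(0,\lambda)=0$.

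Let $\mathcal L$ be the derivative of $\tilde H$ with respect to $z$ at $(0,0)$. For $c\in U_0=E_0$ we have

$$
(\partial_cG)(\zeta(\lambda),\lambda)=\lambda^r\big(\mathcal Lc+O(\lambda)\big).
$$

Since $\xi'$ is arbitrary, it remains to show that $\mathcal L$ vanishes on $U_0$.

*Step 2: loops preserve the graph.* Let $\Gamma$ be a closed path in the $\theta$-plane, based at $0$, that avoids the poles of $\tanh(\zeta^0+u^0\theta)$. For $\lambda=0$ the integral curves of $F$ are the lines $\xi+u^0\theta$. By holomorphic dependence on initial values and parameters, continuation along $\Gamma$ defines a holomorphic map $\mathcal M$ near $(\zeta^0,0)$. It preserves $\lambda$ and is the identity on $\lambda=0$. Its inverse is continuation along the reversed path.

Because $L$ is invariant, $\mathcal M$ maps the germ of $L$ at $(\zeta^0,0)$ onto itself. It therefore permutes the finitely many irreducible components of this germ, which are the graphs of Lemma 5.4 through that point. Some power of $\mathcal M$ preserves the graph of $\phi$. Replace $\Gamma$ by the corresponding multiple.

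Let $\xi(\theta,\lambda)$ be the solution of $d\xi/d\theta=F(\xi,\lambda)$ that starts at $\zeta(\lambda)$, continued along $\Gamma$. For small $\lambda$ its end point now lies on the graph of $\phi$.

*Step 3: the displacement.* Remove the fast neurons from $f$ by setting

$$
f_0(\xi)=f(\xi)-\sum_{j\in J}W\mathbf e_j\tanh\xi_j .
$$

Let $\hat\xi$ solve $d\hat\xi/d\theta=u(\lambda)+\epsilon f_0(\hat\xi)$ with $\hat\xi(0)=\zeta(\lambda)$. The function $f_0$ contains $\tanh\xi_l$ only for $l\notin J$, and these coordinates do not move when $\lambda=0$. So for small $\lambda$ the solution $\hat\xi$ is holomorphic on a disc containing $\Gamma$. In particular it returns to $\zeta(\lambda)$ at the end of $\Gamma$.

For $\lambda\ne0$ write $\xi=\hat\xi+\epsilon\eta$. Then $\eta(0)=0$, and along $\Gamma$

$$
\frac{d\eta}{d\theta}=\epsilon\,C\eta+\sum_{j\in J}W\mathbf e_j\tanh\xi_j,\qquad
C=\int_0^1f_0'\big(\hat\xi+\rho(\xi-\hat\xi)\big)\,d\rho .
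$$

The matrix $C$ has the form $-\Lambda+WD$ with $D$ diagonal, and it is holomorphic in $\lambda$. At $\lambda=0$ it equals $f_0'(\zeta^0)$, independently of $\theta$. By (10), $\eta$ stays in $U$. Writing $\eta=Rz$, we get

$$
\frac{dz}{d\theta}=\epsilon R^{-1}CR\,z+\sum_{j\in J}W\mathbf e_j\tanh\xi_j,\qquad z(0)=0.\tag{12}
$$

The block of $\epsilon R^{-1}CR$ from $E_k$ to $E_{k'}$ is $\epsilon^{1+k-k'}$ times the corresponding block of $C$. By (10) it is zero for $k'>k+1$. Hence this matrix is holomorphic at $\lambda=0$. Its value there is a matrix $N$ with $NE_k\subset E_{k+1}$. Thus $N$ is nilpotent, and it depends on neither $\theta$ nor $\Gamma$.

It follows that the end value $z_\Gamma(\lambda)$ of (12) is holomorphic at $\lambda=0$. By variation of constants,

$$
z_\Gamma(0)=\oint_\Gamma\exp(-\theta N)\sum_{j\in J}W\mathbf e_j\tanh(\zeta_j^0+u^0_j\theta)\,d\theta.\tag{13}
$$

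*Step 4: residues.* The end point of $\xi$ is $\zeta(\lambda)+\epsilon Rz_\Gamma(\lambda)$, and by Step 2 it lies on the graph. So $\tilde H(\epsilon z_\Gamma(\lambda),\lambda)=0$. Dividing by $\epsilon$ and letting $\lambda\to0$ gives $\mathcal Lz_\Gamma(0)=0$.

Replacing $\Gamma$ by a multiple only multiplied (13) by a positive integer. We conclude that the meromorphic function

$$
\theta\mapsto\sum_{j\in J}\big(\mathcal L\exp(-\theta N)W\mathbf e_j\big)\tanh(\zeta_j^0+u_j^0\theta)
$$

has integral zero over every closed path avoiding the poles. It has at most simple poles, so it is entire. The coefficients are polynomials in $\theta$ because $N$ is nilpotent. Lemma 5.2, applied to each component, shows that they vanish. At $\theta=0$ this says $\mathcal LW\mathbf e_j=0$ for all $j\in J$, as required. ∎

### 5.5 Proof of Theorem 5.1

We claim that there is a constant vector $c\in\mathfrak g_1$ whose support meets $\operatorname{supp}a$.

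If $J$ meets $\operatorname{supp}a$, take $c=u^0$. It lies in $\mathfrak g_1$ because $F\in\mathfrak g_1$ and $F-u^0$ is divisible by $\lambda$.

Otherwise (7) gives a path $j_0\to j_1\to\dots\to j_k$ with $k\ge1$, $j_0\in J$ and $j_k\in\operatorname{supp}a$. By induction along the path, $W\mathbf e_{j_i}\in U_i$. Take $c=W\mathbf e_{j_{k-1}}$. Its support contains $j_k$, and it lies in $\mathfrak g_1$ by Lemma 5.6.

Since $\Phi\in\mathcal I_1$, we have $\partial_c^\nu\Phi\in\mathcal I_1$ for all $\nu\ge0$. For a point $(\zeta^0,0)$ of the graph this means $\Phi(\zeta^0+c\theta)\equiv0$. Therefore

$$
\sum_{i\in\operatorname{supp}c}a_i\tanh(\zeta^0_i+c_i\theta)
$$

is constant in $\theta$. Lemma 5.2 forces $a_i=0$ for all $i\in\operatorname{supp}c$, which contradicts the choice of $c$. ∎

## 6 Conclusions

For tanh networks the excitation hypothesis of [21, Theorem 3.3] is decided in every dimension. The original rule recovers the weights exponentially fast from any nonconstant periodic reference solution that is not a ring solution. For a ring solution it converges exponentially to weights that generate the same signal, and no rule can recover more. The underlying independence theorem holds for every weight matrix and every solution.

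Proposition 3.2 covers all activations in Assumption 2.1, but the classification uses the exponential form of tanh and its infinitely many poles. We have not proved it for $\arctan$ or for discrete time, and we give no quantitative lower bound on the rate of convergence.

## A Notation and Abbreviations

| Symbol | Meaning |
|---|---|
| $\mathbf e_i$ | $i$-th unit vector |
| $\underline x$ | first $n$ components of $x$ |
| $\operatorname{supp}c$ | set of indices $i$ with $c_i\ne0$ |
| $\mathcal N$ | space of linear relations between the reference activations |
| $\chi_w$ | the polynomial $z^{n+1}-\sum_iw_iz^{i-1}$ |
| LI | linear independence |
| PE | persistently exciting |
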